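# Virtual Clocks without Regions: A Short Correctness Proof for Virtual Bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zone graphs of two timed automata do not determine whether the automata are timed bisimilar. Lieb, Göttmann, Lochau, Luthmann, and Schürr add virtual clocks to these graphs and prove that the resulting notion of virtual bisimilarity agrees with timed bisimilarity, in every finite order and in the limit. Their proof passes through an intermediate semantics, cuts zones into regions, and appeals to the results of Čerāns. We give a short, self-contained proof that needs none of these steps. A pair of virtually equivalent symbolic states is described by one zone over the clocks of both automata. The symbolic and the concrete bisimulation condition then reduce to the same inclusion of sets. The proof covers timed safety automata with integer constants, deterministic or not, in discrete and in dense time. Unlike the original proof, it also admits diagonal constraints.

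**Keywords:** Timed Automata, Timed Bisimulation, Zone Graphs, Virtual Clocks.

## 1. Introduction

**Background and Motivation.** Timed automata [1] model real-time systems by finite graphs whose edges test and reset clocks. Whether two such automata are timed bisimilar is decidable, as Čerāns showed by means of regions [3]. Verification tools prefer zones, which are usually far fewer than regions. A zone graph, however, forgets the value that a clock had before it was reset, and automata that are not bisimilar can have the same zone graph.

Lieb et al. [7] restore this information by giving both automata a *virtual* copy of every clock of either automaton. They define *virtual bisimilarity* on the enlarged zone graphs, and their main theorem [7, Theorem 3.2] states that it coincides with timed bisimilarity. The delicate part is non-determinism. A symbolic transition may have to be answered by different transitions on different parts of its target, and the definition requires these parts to be finitely many zones. In [7], the parts are obtained from regions and justified by the results of [3].

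**Contributions.** We prove this theorem directly from the definitions, for timed safety automata with integer constants over discrete or dense time. The proof rests on two observations.

1. Written in terms of the virtual clocks alone, a symbolic step and a concrete step are governed by the same sets. This holds for delays and actions alike, so a single induction proves both directions of the theorem.
2. The target of a transition can be split according to which answer works. The set on which a given answer works is a finite union of zones, because a variable can be eliminated from a conjunction of difference constraints.

No earlier result is used without proof, and the assumption of [7] that the automata are diagonal-free is not needed. Our subject is the equivalence theorem. We do not revisit the normalization of zones or the checking algorithm of [7].

**Related Work.** The closest work is [7], from which we take the definitions and the statement. That paper already observes that the virtual clocks determine a valuation within a semi-synchronized zone and that synchronization acts as a reset. Its algorithm also propagates failures backwards through delays, as our Proposition 3.2 does. Lieb and Lochau [8] later use a product with virtual clocks to generate witnesses and counterexamples. They relate timed bisimilarity to a virtual bisimulation on the concrete states of that product, and define their symbolic notion through the concrete one. This differs from the relation of [7] on pairs of symbolic states, which we treat here. Earlier zone-based approaches include those of Weise and Lenzkes [13] and Luthmann et al. [10].

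The techniques we use are classical. Working over the clocks of both automata at once goes back to Čerāns [3]. The pointwise form of Theorem 3.1, and the idea of splitting by the weakest condition under which an answer succeeds, come from the symbolic bisimulations of Hennessy and Lin [4]. Timed counterparts were developed by Nakata et al. [12] and by Lin and Yi [9], and Mukhopadhyay and Podelski [11] give a constraint-based characterization of timed bisimilarity. The closure of clock predicates under time predecessors underlies the symbolic model checking of Henzinger et al. [6]. What we add is the reduction of virtual bisimilarity to these elementary tools.

**Outline.** Section 2 recalls the definitions and proves two standard facts. Section 3 proves the theorem and compares the proof with the original one. Section 4 concludes.

## 2. Background

This section restates the setting of [7] in compact notation.

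### 2.1. Timed Automata and Zones

The time domain $\mathbb T$ is either $\mathbb N$ or $\mathbb R_{\ge 0}$. A *valuation* of a finite set $C$ of clocks is a map $u\in\mathbb T^C$. The valuation $u+d$ adds $d$ to every clock, and $u[R]$ sets the clocks in $R\subseteq C$ to zero.

An *atom* has the form $x-y\prec k$, where ${\prec}\in\{<,\le\}$, $k\in\mathbb Z$, and each of $x,y$ is a clock or the constant symbol $\mathbf 0$. A *clock constraint* is a finite conjunction of atoms, and a *zone* is the set of valuations that satisfy a clock constraint. For a set $Z$ of valuations and $T\subseteq\mathbb T$, we write

$$Z+T=\{u+d\mid u\in Z,\ d\in T\},\qquad Z[R]=\{u[R]\mid u\in Z\},$$

$$Z^\uparrow=Z+\mathbb T,\qquad Z^\downarrow=\{u\in\mathbb T^C\mid u+d\in Z\text{ for some }d\in\mathbb T\}.$$

**Proposition 2.1 (Closure Properties).** If $Z$ is a zone, then so are $Z^\uparrow$, $Z^\downarrow$, $Z[R]$, and the reset preimage $\{u\mid u[R]\in Z\}$. Finite unions of zones are closed under Boolean operations, under $\downarrow$, and under reset preimages.

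*Proof.* We use Fourier–Motzkin elimination. In dense time, variables range over $\mathbb R$. In discrete time they range over $\mathbb Z$, and we first rewrite every $<k$ as $\le k-1$. The atoms that constrain a variable $\theta$ are lower bounds $x-k\prec\theta$ and upper bounds $\theta\prec' y+k'$. Some $\theta$ satisfies all of them if and only if every lower bound is compatible with every upper bound. Compatibility is the atom $x-y<k+k'$ if one of the two bounds is strict, and $x-y\le k+k'$ otherwise. Hence eliminating a variable from a conjunction of atoms gives a conjunction of atoms.

Let $\phi$ define $Z$ and include $c\ge0$ for every clock $c$. Replacing $\mathbf 0$ in $\phi$ by a fresh variable $\theta$ expresses $u-\theta\in Z$. Adding $\theta\ge0$ or $\theta\le0$ and eliminating $\theta$ gives $Z^\uparrow$ or $Z^\downarrow$, respectively. For $Z[R]$, eliminate the clocks in $R$ from $\phi$ and add $c=0$ for each of them. For the preimage, substitute $\mathbf 0$ for these clocks. The last claim follows because the negation of an atom is an atom, and because $\downarrow$ and preimages commute with unions. ∎

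**Definition 2.1 (Timed Automaton).** A *timed (safety) automaton*, or TA, is a tuple $(L,l_0,\Sigma,C,I,E)$ with finite sets $L$ of locations, $\Sigma$ of actions, $C$ of clocks, and $E$ of switches. Each location $l$ has a clock constraint $I(l)$ as its invariant, and the zero valuation satisfies the invariant of the initial location $l_0$. A switch $(l,g,\sigma,R,l')$ leads from $l$ to $l'$ and carries a clock constraint $g$, an action $\sigma$, and a reset set $R\subseteq C$.

### 2.2. Timed Bisimulation

The *states* of a TA are the pairs $(l,u)\in L\times\mathbb T^C$. The initial state consists of $l_0$ and the zero valuation. The transitions are

- $(l,u)\xrightarrow{d}(l,u+d)$ for each $d\in\mathbb T$ with $u+d\models I(l)$, and
- $(l,u)\xrightarrow{\sigma}(l',u[R])$ for each switch $(l,g,\sigma,R,l')$ with $u\models g$ and $u[R]\models I(l')$.

From now on, $A$ and $B$ are TA over the same alphabet, with disjoint sets of locations and disjoint sets of clocks $C_A$ and $C_B$. All relations below relate an object of $A$ to an object of $B$, and we write their arguments in either order.

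**Definition 2.2 (Timed Bisimulation).** For a relation $Q$ between states of $A$ and states of $B$, let $\mathcal F(Q)$ relate $p$ and $q$ if every transition $p\xrightarrow{\lambda}p'$ is matched by some $q\xrightarrow{\lambda}q'$ with $p'\mathrel Q q'$, and vice versa. The relation $Q$ is a *timed bisimulation* if $Q\subseteq\mathcal F(Q)$. Let $\sim_0$ relate all pairs, and let ${\sim_{n+1}}=\mathcal F(\sim_n)$.

We write $A\sim B$ if some timed bisimulation relates the initial states, and $A\sim_n B$ if $\sim_n$ relates them.

The next fact is the image-finiteness argument of Hennessy and Milner [5].

**Proposition 2.2 (Finite Orders Suffice).** $A\sim B$ holds if and only if $A\sim_nB$ holds for all $n$.

*Proof.* Since $\mathcal F$ is monotone, the relations $\sim_n$ decrease and each of them contains every timed bisimulation. It remains to see that their intersection is a timed bisimulation. Let $p\sim_nq$ for all $n$, and let $p\xrightarrow{\lambda}p'$. For each $n$, some $\lambda$-successor $q'$ of $q$ satisfies $p'\sim_nq'$. There are only finitely many $\lambda$-successors, so one of them serves for infinitely many $n$, and hence for all $n$. ∎

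### 2.3. Zone Graphs with Virtual Clocks

A *symbolic state* $(l,D)$ consists of a location and a zone. Its *substates* are the pairs $(l,D')$ where $D'\subseteq D$ is a non-empty zone. The *zone graph* of a TA starts at $l_0$ with the zone that contains only the zero valuation. Writing $D\wedge\phi$ for the part of $D$ that satisfies $\phi$, its transitions are

- $(l,D)\xrightarrow{\varepsilon}(l,\,D^\uparrow\wedge I(l))$, and
- $(l,D)\xrightarrow{\sigma}(l',\,(D\wedge g)[R]\wedge I(l'))$ for each switch $(l,g,\sigma,R,l')$ for which this zone is non-empty.

Let $X=C_A\cup C_B$.

**Definition 2.3 (Virtual Clock Graph [7]).** For each $c\in X$, let $\chi_c$ be a fresh *virtual clock*. For $P\in\{A,B\}$, the *virtual clock graph* $P_{\mathrm{VCG}}$ is the zone graph of $P$ after all virtual clocks have been added to its clock set. They occur in no guard, invariant, or reset.

We write a valuation of the enlarged clock set as a pair $(u,w)\in\mathbb T^{C_P}\times\mathbb T^X$, where $w(c)$ is the value of $\chi_c$.

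**Definition 2.4 (Synchronization [7]).** A symbolic state $(l,D)$ of $P_{\mathrm{VCG}}$ is *semi-synchronized* if $D\ne\emptyset$ and, for each $c\in C_P$, either $u(c)=w(c)$ for all $(u,w)\in D$, or $u(c)=0$ for all $(u,w)\in D$. Its *virtual part* is the set $\{w\mid(u,w)\in D\text{ for some }u\}$. Two symbolic states are *virtually equivalent* if their virtual parts are equal.

Let $(l_A,D_A)$ and $(l_B,D_B)$ be semi-synchronized and virtually equivalent. For any $(u_A,w)\in D_A$ and $(u_B,w)\in D_B$ with the same $w$, obtain $w'$ from $w$ by setting to zero each clock that has value zero in $u_A$ or $u_B$. The function $\mathrm{sync}$ keeps the two locations, replaces $D_A$ by the set of all resulting $(u_A,w')$, and replaces $D_B$ by the set of all resulting $(u_B,w')$.

**Definition 2.5 (Virtual Bisimulation [7, Definition 3.11]).** Let $s$ and $t$ be semi-synchronized symbolic states, one of each virtual clock graph. We write $s\approx_0t$ if they are virtually equivalent. We write $s\approx_{n+1}t$ if they are virtually equivalent and the pair $(s^*,t^*)=\mathrm{sync}(s,t)$ satisfies the following condition, as well as its mirror image.

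> For every transition $s^*\xrightarrow{\mu}s'$, the target $s'$ is a union of finitely many substates $s'_i$ such that, for each $i$, there are a transition $t^*\xrightarrow{\mu}t'$ and a substate $t'_i$ of $t'$ with $s'_i\approx_nt'_i$.

We write $A_{\mathrm{VCG}}\approx_nB_{\mathrm{VCG}}$ if $\approx_n$ relates the initial symbolic states, and $A_{\mathrm{VCG}}\approx B_{\mathrm{VCG}}$ if this holds for all $n$.

A target with an empty zone counts as the union of no substates. Such a target arises only from a symbolic state that violates its invariant.

## 3. Correctness of Virtual Bisimulation

We express first timed bisimilarity and then virtual bisimilarity in terms of valuations of $X$. Throughout, $l$ and $m$ are locations of different automata, in either order.

### 3.1. Joint Valuations

A valuation $w\in\mathbb T^X$ assigns values to the clocks of both automata. For a location $l$ of $P$, we abbreviate the state $(l,w|_{C_P})$ by $(l,w)$ and define

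$$W_n(l,m)=\{w\in\mathbb T^X\mid(l,w)\sim_n(m,w)\}.$$

The following notion lets us treat delays and actions together.

**Definition 3.1 (Moves).** A location $l$ has one *move* for delaying and one for each outgoing switch. A move $e$ has a label $\mu_e$, a target $l_e$, a reset set $R_e$, a set $T_e$ of durations, and a zone $G_e$ over $X$:

| move $e$ | $\mu_e$ | $l_e$ | $R_e$ | $T_e$ | $G_e$ |
|---|---|---|---|---|---|
| delay | $\varepsilon$ | $l$ | $\emptyset$ | $\mathbb T$ | all $v$ with $v\models I(l)$ |
| switch $(l,g,\sigma,R,l')$ | $\sigma$ | $l'$ | $R$ | $\{0\}$ | all $v$ with $v\models g$ and $v[R]\models I(l')$ |

Given $l$ and $m$, a *challenge* is a move $e$ of either location. An *answer* to $e$ is a move $f$ of the other location with $\mu_f=\mu_e$, and hence with $T_f=T_e$.

The transitions of $(l,w)$ are thus given by the moves $e$ of $l$ and the durations $d\in T_e$ with $w+d\in G_e$. Such a transition leads to $(l_e,(w+d)[R_e])$. Its label is $d$ for the delay move and $\mu_e$ otherwise.

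For $Y\subseteq\mathbb T^X$, a challenge $e$, and an answer $f$, we put

$$Y_e=(Y+T_e)\cap G_e,\qquad H_n(e,f)=\{v\in G_f\mid v[R_e\cup R_f]\in W_n(l_e,l_f)\}.$$

The set $Y_e$ contains the valuations, before resetting, at which $e$ can be completed when starting in $Y$. It is a zone if $Y$ is. The set $H_n(e,f)$ contains the valuations at which $f$ is a successful answer.

**Proposition 3.1 (One Step of Timed Bisimilarity).** $Y\subseteq W_{n+1}(l,m)$ holds if and only if every challenge $e$ satisfies

$$Y_e\subseteq\bigcup_{f\text{ answers }e}H_n(e,f).\tag{1}$$

*Proof.* Consider the transition given by $w\in Y$, a challenge $e$, and $d\in T_e$ with $v=w+d\in G_e$. For fixed $e$, the valuations $v$ that arise in this way form $Y_e$. The equally labeled transitions of the other state are given by the answers $f$ with $v\in G_f$, taken with the same $d$. Since $R_e$ and $R_f$ belong to different automata, the two targets are $(l_e,v')$ and $(l_f,v')$ with $v'=v[R_e\cup R_f]$. So the transition is matched up to $\sim_n$ exactly if $v$ lies in some $H_n(e,f)$. ∎

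The next proposition takes the place of regions.

**Proposition 3.2 (Finite Descriptions).** All sets $W_n(l,m)$ and $H_n(e,f)$ are finite unions of zones.

*Proof.* We use induction on $n$ and Proposition 2.1, starting from $W_0(l,m)=\mathbb T^X$. If all sets $W_n$ are finite unions of zones, then so are all $H_n(e,f)$, and so is

$$F_e=G_e\setminus\bigcup_{f\text{ answers }e}H_n(e,f)$$

for each challenge $e$. By Proposition 3.1 applied to singletons, the complement of $W_{n+1}(l,m)$ is the union of the sets $F_e^\downarrow$ for the two delay moves and the sets $F_e$ for the finitely many switches. ∎

### 3.2. Symbolic States as Joint Zones

For a location $l$ of $P$, a set $Z\subseteq\mathbb T^X$, and $R\subseteq C_P$, we define

$$\langle l,Z,R\rangle=\bigl(l,\ \{(w[R]|_{C_P},\,w)\mid w\in Z\}\bigr).$$

Its virtual part is $Z$, and $R$ records the resets that the virtual clocks have not yet followed.

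**Proposition 3.3 (Operations on Joint Zones).** Let $Y$ and $Z$ range over non-empty zones over $X$.

(a) The semi-synchronized symbolic states are exactly those of the form $\langle l,Z,R\rangle$. The substates of $\langle l,Z,R\rangle$ are exactly the $\langle l,U,R\rangle$ with $U\subseteq Z$ a non-empty zone.

(b) $\mathrm{sync}(\langle l,Z,R\rangle,\langle m,Z,S\rangle)=(\langle l,Y,\emptyset\rangle,\langle m,Y,\emptyset\rangle)$, where $Y=Z[R\cup S]$.

(c) The transitions of $\langle l,Y,\emptyset\rangle$ are $\langle l,Y,\emptyset\rangle\xrightarrow{\mu_e}\langle l_e,Y_e,R_e\rangle$ for the moves $e$ of $l$, omitting the switches with $Y_e=\emptyset$.

*Proof.* (a) Being semi-synchronized means that, for some $R\subseteq C_P$, the zone is non-empty and satisfies the equations $c=0$ for $c\in R$ and $c=\chi_c$ for $c\in C_P\setminus R$. The map $w\mapsto(w[R]|_{C_P},w)$ is a bijection from $\mathbb T^X$ onto the solutions of these equations. It preserves zones in both directions: add the equations to a constraint, or use them to substitute for the clocks of $C_P$.

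(b) In the two valuations with virtual part $w$, the original clocks together have the values $w[R\cup S]$. Synchronization sets $w$ to zero wherever $w[R\cup S]$ is zero, and elsewhere the two already agree. Thus $w'=w[R\cup S]$, while the original clocks keep their values.

(c) The zone of $\langle l,Y,\emptyset\rangle$ consists of the pairs $(w|_{C_P},w)$ with $w\in Y$. A delay advances both components equally, and a reset changes only the first. The rules of the zone graph therefore select the virtual parts in $(Y+T_e)\cap G_e$ and apply $R_e$ to the first component. ∎

### 3.3. Virtual Bisimulation

We can now characterize $\approx_n$ on all semi-synchronized symbolic states.

**Theorem 3.1 (Pointwise Characterization).** Let $Z$ and $Z'$ be non-empty zones over $X$, and let $R$ and $S$ be sets of clocks of the automata of $l$ and $m$, respectively. For every $n$,

$$\langle l,Z,R\rangle\approx_n\langle m,Z',S\rangle\quad\Longleftrightarrow\quad Z=Z'\ \text{ and }\ Z[R\cup S]\subseteq W_n(l,m).$$

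*Proof.* Both sides require $Z=Z'$, and for $n=0$ they require nothing else. Assume the claim for $n$, let $Z=Z'$, and put $Y=Z[R\cup S]$.

By Proposition 3.3, the left-hand side for $n+1$ says that, for every challenge $e$, the zone $Y_e$ is a finite union of non-empty zones $U$ with the following property:

$$\langle l_e,U,R_e\rangle\approx_n\langle l_f,U',R_f\rangle\quad\text{for some answer }f\text{ and some non-empty zone }U'\subseteq Y_f.\tag{2}$$

The switches omitted in Proposition 3.3(c) make no difference here, since an empty $Y_e$ imposes no condition and an empty $Y_f$ offers no $U'$.

By the induction hypothesis, (2) holds if and only if some answer $f$ satisfies $U\subseteq Y_f$ and $U[R_e\cup R_f]\subseteq W_n(l_e,l_f)$. As $U\subseteq Y+T_e=Y+T_f$, the first inclusion is equivalent to $U\subseteq G_f$. Hence (2) says precisely that $U\subseteq H_n(e,f)$ for some answer $f$.

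If $Y_e$ is a union of such zones $U$, then (1) holds. Conversely, suppose that (1) holds. By Proposition 3.2, each $H_n(e,f)$ is a finite union of zones. The non-empty intersections of these zones with $Y_e$ are finitely many zones $U$ as required.

The left-hand side therefore holds if and only if (1) holds for every challenge. By Proposition 3.1, this is equivalent to $Y\subseteq W_{n+1}(l,m)$. ∎

The theorem of Lieb et al. is the special case of the initial states.

**Theorem 3.2 (Virtual and Timed Bisimilarity Coincide).** Let $A$ and $B$ be TA as in Definition 2.1, possibly non-deterministic and possibly with diagonal constraints, over discrete or dense time. For every $n$, $A\sim_nB$ holds if and only if $A_{\mathrm{VCG}}\approx_nB_{\mathrm{VCG}}$. Moreover, $A\sim B$ holds if and only if $A_{\mathrm{VCG}}\approx B_{\mathrm{VCG}}$.

*Proof.* Let $w_0$ be the zero valuation of $X$. The initial symbolic states are $\langle l_{0,A},\{w_0\},\emptyset\rangle$ and $\langle l_{0,B},\{w_0\},\emptyset\rangle$. By Theorem 3.1, they are related by $\approx_n$ if and only if $w_0\in W_n(l_{0,A},l_{0,B})$, that is, if and only if $A\sim_nB$. The second claim follows by Proposition 2.2. ∎

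**Example 3.1.** Let all invariants be true. The TA $B$ has a clock $z$, two $a$-switches from $m_0$ to $m_1$ and to $m_2$ that both reset $z$, and a $b$-switch from $m_1$ to $m_2$ with guard $z=1$. The TA $A$ has clocks $x$ and $y$ and contains a copy of $B$, with $l_i$ for $m_i$ and $y$ for $z$. In addition, it has an $a$-switch $e$ from $l_0$ to $l_3$ that resets $y$, and a $b$-switch from $l_3$ to $l_2$ with guard $y=1\wedge x\le2$.

After the first $\varepsilon$-transition from $l_0$ and $m_0$, the joint zone is $Y=\{x=y=z\}$, and $Y_e=Y$. The challenge $e$ has two answers $f_1$ and $f_2$, which lead to $m_1$ and $m_2$. After $e$, the action $b$ becomes possible one time unit later exactly if $x\le1$ held when $e$ was taken. For $n\ge2$, this gives

$$Y_e\cap H_n(e,f_1)=\{x=y=z\le1\},\qquad Y_e\cap H_n(e,f_2)=\{x=y=z>1\}.$$

Neither answer suffices alone, and these two zones form the required split. The boundary $x=1$ appears in no guard. It results from the operation $\downarrow$ in Proposition 3.2.

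### 3.4. Comparison to the Region-Based Proof

The proof in [7] has two stages. The first introduces a concrete semantics with virtual clocks, together with its own synchronization function and bisimulation, and relates it to timed bisimilarity by two inductions. The second relates this semantics to the virtual clock graphs by two more inductions, using forward and backward stability of zone graphs. Each of the four inductions distinguishes delays from actions. The last one also cuts the target of an action into regions, and relies on [3] for the fact that bisimilarity is uniform on each region.

Here, Proposition 3.3 computes synchronization and successors as identities between sets. This makes the intermediate semantics and the stability arguments unnecessary, and the four inductions become the single one of Theorem 3.1. The appeal to [3] is replaced by Proposition 3.2. That proposition needs no description of the pieces and no bound on their constants, only that there are finitely many of them in each order. Diagonal constraints are atoms like any other in this argument, so they need no separate treatment.

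## 4. Conclusion

For timed safety automata with integer constants, the agreement of virtual and timed bisimilarity comes down to the inclusion (1). Timed bisimilarity asks that the successful answers cover the target of each challenge. Virtual bisimilarity asks for a finite such cover by zones, and variable elimination shows that this is no stronger.

Theorem 3.2 concerns the virtual clock graphs before normalization. Its extension to diagonal constraints does not by itself extend the algorithm of [7], because the usual normalization of zones is unsound in their presence [2]. It remains to be seen whether the joint zones of Section 3.2 also shorten the correctness proof of that algorithm.
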